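# Composing Inexact Entropic Policies: The Sharp Stability Exponent of Divergence Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence correction (DC) composes maximum entropy solutions of several base tasks into the optimal policy for a weighted combination of their rewards. Its guarantee requires the base solutions and the correction to be exact. We determine what remains when each of them has mean squared Bellman error of order $\varepsilon$, measured only on the experience of some of the base tasks. Suppose every learned function is accurate on tasks of total weight at least $u$, and the learned correction has size at most $K$ in units of the temperature. Then the regret is $O(\varepsilon^{\theta(u)})$, where
$$\theta(u)=\frac{u}{\max\{1,\,u+\kappa\}},\qquad \kappa=\frac{(1-\gamma)K}{\log(1/\gamma)}.$$
The bound holds for stochastic dynamics and general state and action spaces, with no coverage assumption. For two or more tasks, no composition rule attains a better exponent, whatever the discount $\gamma$, the weights, the bound $K$ and the pattern of experience sharing.

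## 1. Introduction

An agent that has solved several tasks should be able to solve a combination of them without gathering new experience. Maximum entropy (max-ent) reinforcement learning (RL) offers a direct way to try. Haarnoja et al. (2018) average the action-values of the base tasks, which overestimates the value of the combined task. Hunt et al. (2019) show that the overestimate solves a Bellman equation of its own. Their DC Optimality theorem states that subtracting this *divergence correction* gives the optimal action-value. Adamczyk et al. (2023a) extend this identity to nonlinear combinations of rewards.

These identities concern exact solutions. A learned function is accurate at best on average over its training data, and the composed policy may go where the base policies rarely go. Existing error bounds for composition assume accuracy at every state and action (Adamczyk et al., 2023b), or treat a single decision (Shi et al., 2024; Kurennoy et al., 2026). We ask how much of DC optimality survives in an MDP when accuracy is known only on base-task experience.

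We give three results.

1. **Coverage.** The composed policy is polynomially covered by the experience of every subset of the base tasks, even when the correction is inexact (Theorem 3.1).
2. **Stability.** DC has regret $O(\varepsilon^{\theta(u)})$ under any pattern of experience sharing (Theorem 3.2). Optimality of the exact DC policy is the case $\varepsilon=0$.
3. **Sharpness.** A matching lower bound holds for every composition rule (Theorem 4.1).

## 2. Background

### 2.1 Multi-task RL

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and $\mathcal A$ carries a finite nonzero measure $da$. All tasks share a start distribution, a transition kernel $p$ and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $(pU)(s,a)=\int U(s')\,p(ds'|s,a)$. Rewards and value functions are bounded and measurable.

The base tasks have rewards $r_1,\dots,r_N$ on $\mathcal S\times\mathcal A$ and positive weights $w_i$ summing to one. Put $w(I)=\sum_{i\in I}w_i$. The transfer task has reward
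$$r=\sum_i w_ir_i-g,\qquad g\ge0 .$$
The convex combinations of Hunt et al. are the case $g=0$. Allowing $g$ covers $r=\min_i r_i$, and any bounded reward after a constant shift.

An *episode* is a trajectory $(s_t,a_t)_{t<T}$ cut at an independent time $T$ with $\mathbb P(T>t)=\gamma^t$. Its law under a policy $\pi$ is $\mathbb P_\pi$. We write $f_t=f(s_t,a_t)$, and define the occupancy distribution $\mu_\pi$ by $\mathbb E_\pi\sum_{t<T}f_t=H\,\mathbb E_{\mu_\pi}f$. For bounded $U$ on $\mathcal S$, telescoping gives
$$\mathbb E_\pi\sum_{t<T}(U-\gamma pU)_t=\mathbb E\,U(s_0)\quad\text{for every }\pi. \tag{1}$$

### 2.2 Maximum Entropy RL

We measure rewards in units of the temperature, so the objective is $J(\pi)=\mathbb E_\pi\sum_{t<T}(r-\log\pi)_t$. A function $Q$ has soft value $V=\log\int e^{Q}da$ and Boltzmann policy $e^{Q-V}$.

The optimal policy $\pi^*$ is the Boltzmann policy of the solution of $Q^*=r+\gamma pV^*$ (Haarnoja et al., 2017). Its episode law is $\mathbb P^*$. For base task $i$, the corresponding objects are $Q^i,V^i,\pi_i,\mathbb P_i$.

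Since $r-\log\pi=V^*-\gamma pV^*-\log(\pi/\pi^*)$, equation (1) gives the standard identity
$$\operatorname{Reg}(\pi):=J(\pi^*)-J(\pi)=\mathrm{KL}(\mathbb P_\pi\|\mathbb P^*). \tag{2}$$

### 2.3 Divergence Correction (DC)

Let $C=\sum_iw_iQ^i-Q^*$ and $c=\sum_iw_iV^i-V^*$. Both are nonnegative, because the value of any policy for $r$ is at most the weighted average of its values for the $r_i$. The Bellman equations give
$$c=-\log\int\prod_i\pi_i^{w_i}\,e^{-C}da,\qquad C=g+\gamma pc .$$
For $g=0$, this is the fixed-point equation of Hunt et al. (2019, Theorem 3.2 and its $N$-policy extension). Solving it exactly, from exact base solutions, recovers $Q^*$.

## 3. Composing Inexact Policies

### 3.1 Learned Systems and Shared Experience

A *system* is a tuple $(\hat Q^1,\dots,\hat Q^N,\hat C)$ of bounded functions. Let $\hat V^i$ and $\hat\pi_i$ be the soft value and Boltzmann policy of $\hat Q^i$. Let $\hat{\mathbb P}_i$ and $\mu_i$ be the episode law and occupancy distribution of $\hat\pi_i$.

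DC acts with the Boltzmann policy $\hat\pi$ of $\hat Q=\sum_iw_i\hat Q^i-\hat C$, whose episode law is $\hat{\mathbb P}$. The soft value of $\hat Q$ is $\hat V=\sum_iw_i\hat V^i-\hat c$, where
$$\hat c=-\log\int\prod_i\hat\pi_i^{w_i}e^{-\hat C}da,\qquad \hat\pi=\prod_i\hat\pi_i^{w_i}\,e^{\hat c-\hat C}. \tag{3}$$

For $K>0$, the system is **$K$-bounded** if
$$0\le\hat C\le\gamma K,\qquad \hat c\le K,\qquad g\le K .$$
Hölder's inequality then gives $\hat c\ge0$. Every system with $\hat C\ge0$ is $K$-bounded for some $K$. The *exact system* is $(Q^1,\dots,Q^N,C)$. When $g=0$, it is $K$-bounded exactly when $c\le K$.

The Bellman residuals of a system are
$$\delta_0=\hat C-g-\gamma p\hat c,\qquad \delta_i=\hat Q^i-r_i-\gamma p\hat V^i\quad(1\le i\le N).$$

A **sharing pattern** consists of nonempty sets $I_0,I_1,\dots,I_N\subseteq\{1,\dots,N\}$ with $i\in I_i$ for $i\ge1$. The set $I_i$ lists the tasks whose experience trains component $i$, where component $0$ is the correction. For $\varepsilon\in[0,1]$, component $i$ is **$\varepsilon$-accurate** if
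$$H^2\,\mathbb E_{\mu_j}\delta_i^2\le\varepsilon\qquad\text{for all }j\in I_i. \tag{4}$$

Set $u_i=w(I_i)$ and $u_{\min}=\min_{0\le i\le N}u_i$, and define
$$\kappa=\frac{(1-\gamma)K}{\log(1/\gamma)},\qquad \theta(u)=\min\Big\{u,\ \frac{u}{u+\kappa}\Big\}.$$
The function $\theta$ is increasing. The number $\kappa$ is the logarithmic mean of $\gamma K$ and $K$, so $\gamma K\le\kappa\le K$.

Throughout, $A$ denotes a constant that depends only on $\gamma$ and $K$ and may change between occurrences. It is bounded by an absolute constant when $\gamma\ge\frac12$ and $K\ge1$.

### 3.2 Coverage

**Theorem 3.1 (DC Coverage).** *Consider a $K$-bounded system whose component $0$ is $\varepsilon$-accurate. For every nonempty set $I$ of tasks and every measurable function $X$ of the episode with values in $[0,1]$,*
$$\hat{\mathbb E}X\le A\Big[\prod_{j\in I}\big(\hat{\mathbb E}_jX\big)^{w_j/\max\{1,\,w(I)+\kappa\}}+\varepsilon^{\theta(u_0)}\Big].$$

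The proof is in Appendices A.2 and A.3.

With an exact correction, an event of probability at most $q$ under each policy in $I$ therefore has probability at most $Aq^{\theta(w(I))}$ under the composed policy. The base policies need not be near-optimal.

When $I$ contains all tasks, multiplying the one-step bound $\hat\pi\le e^K\prod_j\hat\pi_j^{w_j}$ along an episode gives only the exponent $1/(1+H\kappa)$. The theorem gives $1/(1+\kappa)$. The horizon disappears because, by (3), the likelihood ratio grows only when the correction drops. In the exact case, the correction multiplied by the $1/\kappa$ power of this ratio is a supermartingale.

### 3.3 Stability

**Theorem 3.2 (DC Stability).** *Consider a $K$-bounded system in which every component is $\varepsilon$-accurate, and let $B\ge\max_i\|\hat Q^i-Q^i\|_\infty$.*

*(a) The DC policy satisfies*
$$\operatorname{Reg}(\hat\pi)\le A\,H\,e^{B+K}\sum_{i=0}^N\varepsilon^{\theta(u_i)} .$$

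*(b) Suppose also that the exact system is $K$-bounded and that each $\hat\pi_i$ has regret at most $\varepsilon$ on its own task. Then*
$$\operatorname{Reg}(\hat\pi)\le A\,H\,(1+B+K)\Big[\varepsilon^{\theta(u_0)}+\sum_{i=1}^Nw_i\,\varepsilon^{\theta(u_i)}\Big].$$
*In (b), condition (4) may be omitted for any $i\ge1$ with $I_i=\{i\}$.*

The proof is in Appendix A.4.

The bound $B$ need not be small. It can be the whole range of possible values, and it does not affect the exponent. Part (a) makes no assumption on the true correction, so its exponent can be read from the learned system.

Part (b) includes the case where the base policies are known only to be $\varepsilon$-optimal from the start distribution. If their correction is solved exactly, we may take $I_0=\{1,\dots,N\}$, and the regret is at most $AH(1+B+K)\sum_iw_i\varepsilon^{\theta(w_i)}$.

The predicted value is stable as well.

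**Corollary 3.3 (Value Error).** *Under the hypotheses of Theorem 3.2(a), for fixed $N,\gamma,K,B$ and sharing weights $u_i$,*
$$\big|\mathbb E(\hat V-V^*)(s_0)\big|=O\big(\varepsilon^{\min\{\theta(u_{\min}),\,1/2\}}\big),$$
*with an extra factor $\log(2/\varepsilon)$ when $\theta(u_{\min})=\frac12$.*

The proof is in Appendix A.4.

## 4. Tabular Lower Bounds

**Theorem 4.1 (Sharpness).** *Fix $N\ge2$, the weights, $\gamma$, $K$ and a sharing pattern. There is $A_0>0$ such that the following holds for every $\varepsilon\in(0,1]$ and every $i\in\{0,\dots,N\}$.*

*There are two finite multi-task MDPs $\mathcal M^+,\mathcal M^-$ on the same states and actions, with $g=0$, and a single system that satisfies all hypotheses of Theorem 3.2(a) and (b) in both, with $B=1$. Every policy $\pi$ satisfies*
$$\operatorname{Reg}^+(\pi)+\operatorname{Reg}^-(\pi)\ge A_0\,\varepsilon^{\theta(u_i)} .$$
*For $i\ge1$, the two MDPs have the same dynamics and $\delta_0=0$. For $i=0$, they have the same rewards and the base solutions are exact.*

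The proof is in Appendix A.5.

A rule that maps systems to policies receives the same input in both MDPs. Hence, for fixed parameters and $B\ge1$, the best worst-case regret of any such rule is
$$\Theta\big(\varepsilon^{\theta(u_{\min})}\big),$$
and DC attains it.

The two branches of $\theta$ come from different obstructions. The exponent $u$ comes from one action that the tasks in $I_i$ rarely take and the other tasks often take. The exponent $u/(u+\kappa)$ comes from a corridor that the tasks in $I_i$ leave through different exits. Their only common option is to continue, so the composed policy travels much farther than any of them.

The result also measures the value of sharing experience. With $N$ equally weighted tasks, the accuracy that is necessary and sufficient for worst-case regret of order $\eta$ is as follows.

| Experience used by each component | Order of $\varepsilon$ |
|---|---|
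| One task | $\eta^{\max\{N,\ 1+N\kappa\}}$ |
| $k$ tasks | $\eta^{\max\{N/k,\ 1+N\kappa/k\}}$ |
| All tasks | $\eta^{1+\kappa}$ |

The last row corresponds to the common replay buffer used by Hunt et al.

## 5. Discussion

We have extended DC optimality to inexact base solutions and corrections, and found the optimal dependence on the error for every sharing pattern.

The closest coverage result is due to Liu (2026, Theorem 8), who proved polynomial coverage of a KL-regularized optimum by a single reference policy. For regularization weight $\beta$, it states
$$\mathbb P_{\rm ref}(F)\ge e^{-2.75H/\beta}\,\mathbb P^*(F)^{1+6H/\beta}$$
for every event $F$ of a geometrically killed path. For $N=1$ and rewards in $[0,1]$, Theorem 3.1 applies with $K=H/(\gamma\beta)$. It gives the power $1+\kappa\le1+H/(\gamma\beta)$, with a different prefactor. It also treats subsets of several policies and an inexact fixed point, both of which Theorem 3.2 needs. Inequalities of this kind are related to the reverse Hölder inequalities for exponentials of BMO martingales (Kazamaki, 1994).

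For a single decision, Shi et al. (2024) analyze error propagation from suboptimal base policies. Kurennoy et al. (2026, Appendix B.7) bound the regret of a product of approximate specialists by their individual regrets times worst-case density ratios.

In MDPs, average-error analyses traditionally assume bounded concentrability (Munos, 2007). Weaker polynomial overlap conditions are studied by Mehrabi and Wager (2024) and Nguyen-Tang and Arora (2025). Here the overlap is derived from the structure of the composition.

Our sharpness claim concerns the dependence on $\varepsilon$. We do not claim that the prefactors in $H$, $B$ and $K$ are optimal. The hard instances have bounded corrections and bounded errors, but their reward range grows as $\varepsilon\to0$. We have not determined the exponent under an additional fixed bound on the rewards.

## A. Proofs

Extend each episode by a cemetery symbol at times $t\ge T$. Let $\mathcal H_t$ be the history through $(s_t,a_t)$, and let $\mathcal H_t^-$ be the history through $s_t$. Boltzmann policies of bounded functions have bounded log-ratios, so their episode laws are equivalent. We use the standard bound
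$$\mathrm{Hel}^2(\mathbb P,\mathbb P'):=\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le\mathrm{KL}(\mathbb P\|\mathbb P').$$

### A.1 Sums Along an Episode

For bounded $f$, let $\rho_f$ be the first $t<T$ with $|f_0+\dots+f_t|\ge1$, and let $\rho_f=T$ if there is none. Put
$$f^\sharp=\min\Big\{1,\ \max_{t<T}|f_0+\dots+f_t|\Big\},\qquad S_f=\sum_{t<\rho_f}f_t .$$

**Lemma A.1.** *For any policy $\pi$:*

*(a) $|S_f|\le f^\sharp$, $\ \mathbb P_\pi(\rho_f<T)\le\mathbb E_\pi(f^\sharp)^2$, and $\ \mathbb E_\pi\big|\sum_{t<T}f_t-S_f\big|\le H\|f\|_\infty\mathbb E_\pi(f^\sharp)^2$.*

*(b) $\mathbb E_\pi(f^\sharp)^2\le\mathbb E_\pi\big(\sum_{t<T}|f_t|\big)^2\le4H^2\,\mathbb E_{\mu_\pi}f^2$.*

*(c) If $f=\log(\pi/\pi')$ for a policy $\pi'$, then $\mathbb E_\pi(f^\sharp)^2\le288\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi'})$.*

*Proof.* (a) The first claim follows from the definitions. On $\{\rho_f<T\}$ we have $f^\sharp=1$, and $T-\rho_f$ has conditional mean $H$. This gives the other two.

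(b) Let $v_t^2=\gamma^t\mathbb Ef_t^2$, computed on the uncut trajectory. By independence of $T$ and Cauchy–Schwarz, the middle term equals
$$\sum_{t,k}\gamma^{\max(t,k)}\mathbb E|f_tf_k|\le\sum_{t,k}\gamma^{|t-k|/2}v_tv_k\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\sum_tv_t^2\le4H^2\,\mathbb E_{\mu_\pi}f^2 .$$

(c) Let $Z=d\mathbb P_{\pi'}/d\mathbb P_\pi$ and $h^2=\mathbb E_\pi(\sqrt Z-1)^2$. For $t<T$ we have $\mathbb E_\pi[Z|\mathcal H_t]=e^{-(f_0+\dots+f_t)}$.

Split $Z-1=X_1+X_2$ with $X_1=(Z-1)\mathbf 1\{Z\le2\}$. Factoring $Z-1=(\sqrt Z-1)(\sqrt Z+1)$ gives $\mathbb EX_1^2\le6h^2$ and $\mathbb E|X_2|\le6h^2$.

Let $M_k=\sup_t|\mathbb E[X_k|\mathcal H_t]|$. Doob's inequalities give
$$\mathbb EM_1^2\le24h^2,\qquad \mathbb E\min(1,M_2)^2\le\int_0^12v\cdot\frac{6h^2}{v}\,dv=12h^2 .$$
Since $\min(1,|\log z|)\le2\min(1,|z-1|)$, we obtain $\mathbb E_\pi(f^\sharp)^2\le8(24+12)h^2$. ∎

### A.2 A Maximal Inequality

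**Lemma A.2 (One Step).** *Let $x\in[0,K]$. Let $y\in[0,\gamma K]$ and $\xi>0$ be random, with $\log\xi$ bounded, and suppose*
$$\mathbb E\log\xi\ge0,\qquad \mathbb E\big[\xi e^{(y-x)/\kappa}\big]\le1 .$$
*Then $\tilde y=\max\{y,\ \frac{\gamma K}{5}\mathbf 1\{\xi\ge e\}\}$ satisfies $\mathbb E[\xi\tilde y]\le x$.*

*Proof.* **Case $x\ge\gamma K$.** The function $\phi(v)=ve^{-v/\kappa}$ increases up to $\kappa\in[\gamma K,K]$ and then decreases. The definition of $\kappa$ gives $\phi(\gamma K)=\phi(K)$. Hence
$$\phi(x)\ge\phi(\gamma K)\ge\max\{\phi(y),\gamma K/e\}\ge\tilde ye^{-y/\kappa}.$$
Thus $\xi\tilde y\le x\,\xi e^{(y-x)/\kappa}$, and we take expectations.

**Case $x<\gamma K$.** Here $x\le\kappa$. Put
$$W=\kappa\,\xi e^{(y-x)/\kappa}-(\kappa-x)(1+\log\xi).$$
The hypotheses give $\mathbb EW\le x$. The inequalities $e^v\ge1+v$ and $1+\log\xi\le\xi$ give $W\ge\xi y$.

If $\xi\ge e$, then $1+\log\xi\le\frac34\xi$. With $v=x/\kappa$,
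$$W\ge\kappa\xi\Big(e^{-v}-\tfrac34(1-v)\Big)\ge\kappa\xi\cdot\tfrac34\log\tfrac43\ge\frac{\gamma K}{5}\,\xi .$$
So $W\ge\xi\tilde y$ always. ∎

Now consider an $\mathcal H_t^-$-measurable process $x_t\in[0,K]$ and $\mathcal H_t$-measurable processes $y_t\in[0,\gamma K]$, $d_t\ge0$ and $\xi_t>0$. Assume $d_t$ and $\log\xi_t$ are uniformly bounded, and that $x_t=y_t=d_t=\log\xi_t=0$ for $t\ge T$. For some $u\in(0,1]$, assume
$$\mathbb E\big[\xi_t^{-\kappa/u}\,\big|\,\mathcal H_t^-\big]\le1, \tag{P1}$$
$$\mathbb E\big[\xi_te^{(y_t-x_t)/\kappa}\,\big|\,\mathcal H_t^-\big]\le1, \tag{P2}$$
$$\mathbb E[x_{t+1}\,|\,\mathcal H_t]\le y_t+d_t. \tag{P3}$$
Put $\Lambda_{-1}=1$, $\Lambda_t=\xi_0\cdots\xi_t$ and $\Lambda^*=\max_{t\ge0}\Lambda_t$. Let $\tau_M=\inf\{t\ge0:\Lambda_t\ge M\}$.

**Lemma A.3.** *Let $\Gamma=\gamma^{-1}\big(5+2/(\gamma K)\big)$. For every $M>0$,*
$$\mathbb P(\Lambda^*\ge M)\le\frac{30\Gamma}{M}+\Big(\frac{15\Gamma}{K}\Big)^2\,\mathbb E\Big(\sum_{t<\tau_M}d_t\Big)^2 .$$

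*Proof.* Fix $h>1$, and write $\tau=\tau_h$ and $\tau'=\tau_{e^2h}$.

**Step 1: reaching level $h$.** By Jensen's inequality, (P1) implies $\mathbb E[\log\xi_t|\mathcal H_t^-]\ge0$. Lemma A.2 therefore applies conditionally, and gives
$$\mathbb E[\Lambda_t\tilde y_t;\tau=t]+\mathbb E[\Lambda_ty_t;\tau>t]\le\mathbb E[\Lambda_{t-1}x_t;\tau>t-1].$$
The right side is at most $K$ for $t=0$. For $t\ge1$, (P3) bounds it by $\mathbb E[\Lambda_{t-1}(y_{t-1}+d_{t-1});\tau>t-1]$. Summing over $t\le n$ and letting $n\to\infty$,
$$\mathbb E[\Lambda_\tau\tilde y_\tau;\tau<\infty]\le K+\mathbb E\sum_{t<\tau}\Lambda_td_t. \tag{5}$$

**Step 2: continuing to level $e^2h$.** On $\{\tau<\infty\}$, put $R=\sum_{\tau<t\le\tau'}\log\xi_t$. By (P1) and optional stopping for nonnegative supermartingales, $\mathbb E[e^{-\kappa R/u}|\mathcal H_\tau]\le1$.

Jensen's inequality in (P2) gives $\kappa\,\mathbb E[\log\xi_t|\mathcal H_t^-]\le\mathbb E[x_t-y_t|\mathcal H_t^-]$. The event $\{\tau<t\le\tau'\}$ lies in $\mathcal H_{t-1}$, and all sums are dominated by a multiple of $T$. Using (P3) and telescoping,
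$$\kappa\,\mathbb E[R|\mathcal H_\tau]\le\mathbb E\Big[\sum_{\tau<t\le\tau'}(y_{t-1}+d_{t-1}-y_t)\,\Big|\,\mathcal H_\tau\Big]\le y_\tau+\mathbb E\Big[\sum_{\tau\le t<\tau'}d_t\,\Big|\,\mathcal H_\tau\Big]=:\bar y .$$

Let $\chi(v)=e^{-v}-1+v$. The last two bounds give $\mathbb E[\chi(\kappa R/u)|\mathcal H_\tau]\le\bar y/u$. The function $\chi$ is nonnegative. On $v\ge0$ it is increasing and at least $v^2/(2+v)$. Markov's inequality and $\kappa\ge\gamma K$ now yield
$$\mathbb P(R\ge1|\mathcal H_\tau)\le\frac{2u+\kappa}{\kappa^2}\,\bar y\le\frac\Gamma K\,\bar y .$$

If $\tau'<\infty$ and $\xi_\tau<e$, then $\Lambda_\tau<eh$, so $R\ge1$. If instead $\xi_\tau\ge e$, then $1\le(\Gamma/K)\tilde y_\tau$. Combining the two cases,
$$\mathbb P(\tau'<\infty)\le\frac\Gamma K\,\mathbb E\Big[\tilde y_\tau+\sum_{\tau\le t<\tau'}d_t\,;\ \tau<\infty\Big].$$
Multiply by $h$, use $h\le\Lambda_\tau$, and apply (5):
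$$h\,\mathbb P(\Lambda^*\ge e^2h)\le\Gamma\Big(1+\frac1K\,\mathbb E\Big[\min(\Lambda^*,h)\sum_{t<\tau'}d_t\Big]\Big). \tag{6}$$

**Step 3: integrating over levels.** Put $Y=\min(\Lambda^*/M,1)$ and $\Delta=K^{-1}\sum_{t<\tau_M}d_t$. For $0<v\le M$,
$$v\,\mathbb P(\Lambda^*\ge v)\le e^2\Gamma\big(1+M\,\mathbb E[Y\Delta]\big).$$
This follows from (6) when $v>e^2$, and from $\Gamma\ge1$ otherwise. Since $2e^2<15$,
$$\mathbb EY^2=\frac1{M^2}\int_0^M2v\,\mathbb P(\Lambda^*\ge v)\,dv\le\frac{15\Gamma}M+15\Gamma\,\mathbb E[Y\Delta].$$
Finally, use $15\Gamma\,Y\Delta\le\frac12Y^2+\frac12(15\Gamma\Delta)^2$ and $\mathbb P(\Lambda^*\ge M)\le\mathbb EY^2$. ∎

### A.3 DC Coverage

*Proof of Theorem 3.1.* Given $I$, put $u=w(I)$ and $\kappa_I=\max\{\kappa,1-u\}$, so that $\theta(u)=u/(u+\kappa_I)$. Under $\hat{\mathbb P}$, define for $t<T$
$$x_t=\hat c(s_t),\qquad y_t=\hat C(s_t,a_t),\qquad d_t=|\delta_0(s_t,a_t)|,\qquad \xi_t=\prod_{j\in I}\Big(\frac{\hat\pi(a_t|s_t)}{\hat\pi_j(a_t|s_t)}\Big)^{w_j/\kappa_I}.$$
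We apply Lemma A.3 with $(K,\kappa)$ replaced by $(K\kappa_I/\kappa,\ \kappa_I)$. This can only decrease its constants. Its hypotheses hold for the following reasons.

- (P1) is the weighted AM–GM inequality, since each $\hat\pi_j/\hat\pi$ has conditional mean one.
- By (3), the variable in (P2) equals $\prod_{j\notin I}(\hat\pi_j/\hat\pi)^{w_j/\kappa_I}$. Its exponents sum to $(1-u)/\kappa_I\le1$, so AM–GM applies again.
- (P3) holds because $\gamma p\hat c=\hat C-g-\delta_0\le\hat C+|\delta_0|$.

Denote the resulting product by $\Lambda_t^I$. For the laws restricted to $\mathcal H_t$,
$$\prod_{j\in I}\Big(\frac{d\hat{\mathbb P}_j}{d\hat{\mathbb P}}\Big)^{w_j/u}=(\Lambda^I_t)^{-\kappa_I/u}. \tag{7}$$

**Controlling the residual.** Suppose $\varepsilon>0$. Let $M_0=\varepsilon^{-\theta(u_0)}$, and let $\nu$ be the first time that $\Lambda^{I_0}_t\ge M_0$. Put $\bar{\mathbb P}=\sum_{j\in I_0}(w_j/u_0)\hat{\mathbb P}_j$. By (7) and AM–GM, the density $d\hat{\mathbb P}/d\bar{\mathbb P}$ on $\mathcal H_t$ is at most $M_0^{\kappa_{I_0}/u_0}$ on $\{t<\nu\}$.

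Write $G_t=d_0+\dots+d_t$ and $G_{-1}=0$. Lemma A.1(b) and (4) give $\bar{\mathbb E}G_\infty^2\le4\varepsilon$. Therefore
$$\hat{\mathbb E}\Big(\sum_{t<\nu}d_t\Big)^2=\sum_t\hat{\mathbb E}\big[G_t^2-G_{t-1}^2;\,t<\nu\big]\le4\varepsilon M_0^{\kappa_{I_0}/u_0}=4\varepsilon^{\theta(u_0)} .$$
Lemma A.3 then gives $\hat{\mathbb P}(\nu<\infty)\le A\varepsilon^{\theta(u_0)}$.

If $\varepsilon=0$, all $d_t$ vanish almost surely, and both bounds hold with $\nu=\infty$.

**Passing to an arbitrary $I$.** Freeze the processes for $I$ at $\nu$: set $x_t=y_t=\log\xi_t=0$ for $t>\nu$, and $d_t=0$ for $t\ge\nu$. Conditions (P1)–(P3) still hold, since $y_\nu\ge0$. The frozen and original processes agree on $\{\nu=\infty\}$. Lemma A.3 and the two bounds above give, for the original process,
$$\hat{\mathbb P}\big(\max_t\Lambda_t^I\ge M\big)\le A\big(M^{-1}+\varepsilon^{\theta(u_0)}\big).$$

Let $q=\prod_{j\in I}(\hat{\mathbb E}_jX)^{w_j/u}$. By (7) and Hölder's inequality,
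$$\hat{\mathbb E}\big[X;\max_t\Lambda^I_t<M\big]\le M^{\kappa_I/u}\,\hat{\mathbb E}\prod_{j\in I}\Big(X\frac{d\hat{\mathbb P}_j}{d\hat{\mathbb P}}\Big)^{w_j/u}\le M^{\kappa_I/u}q .$$
Take $M=q^{-\theta(u)}$, or let $M\to\infty$ if $q=0$. Adding the two estimates gives $\hat{\mathbb E}X\le A(q^{\theta(u)}+\varepsilon^{\theta(u_0)})$, which is the claim. ∎

### A.4 DC Stability

Put $U=\hat V-V^*$ and
$$D=\hat Q-r-\gamma p\hat V=\sum_{i\ge1}w_i\delta_i-\delta_0 .$$
Then
$$\log(\hat\pi/\pi^*)=\hat Q-Q^*-U=D+\gamma pU-U. \tag{8}$$
We have $|\delta_0|\le2K$. For $i\ge1$, the identity $\delta_i=\hat Q^i-Q^i-\gamma p(\hat V^i-V^i)$ gives $|\delta_i|\le2B$.

By (4) and Lemma A.1(b), $\hat{\mathbb E}_j(\delta_i^\sharp)^2\le4\varepsilon$ for $j\in I_i$. Theorem 3.1 therefore gives
$$\hat{\mathbb E}(\delta_i^\sharp)^2\le A\big(\varepsilon^{\theta(u_i)}+\varepsilon^{\theta(u_0)}\big),\qquad0\le i\le N. \tag{9}$$

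*Proof of Theorem 3.2(a).* By (1), (2) and (8),
$$\operatorname{Reg}(\hat\pi)=\hat{\mathbb E}\sum_{t<T}D_t-\mathbb EU(s_0). \tag{10}$$
Let $\rho=\rho_D$ and $S=S_D$. Let $\mathrm{KL}_\rho$ be $\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})$ for the laws restricted to $\mathcal H_\rho$.

Under $\mathbb P^*$, sum the last expression in (8) over $t<\rho$. On $\{\rho<T\}$, add the middle expression at time $\rho$. The terms in $U$ telescope in expectation, leaving
$$-\mathrm{KL}_\rho=\mathbb E^*\big[S+(\hat Q-Q^*)_\rho\,\mathbf 1\{\rho<T\}\big]-\mathbb EU(s_0).$$

Since $C\ge0$, we have $Q^*-\hat Q\le B+K$. Put $X=-S+(B+K)\mathbf 1\{\rho<T\}$, which is $\mathcal H_\rho$-measurable. The Donsker–Varadhan inequality and $|S|\le1$ give
$$-\mathbb EU(s_0)\le\mathbb E^*X-\mathrm{KL}_\rho\le\log\hat{\mathbb E}e^X\le\hat{\mathbb E}[-S+S^2]+e^{1+B+K}\,\hat{\mathbb P}(\rho<T).$$
Substitute this into (10) and use Lemma A.1(a). The terms linear in $S$ cancel, so
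$$\operatorname{Reg}(\hat\pi)\le\big(1+e^{1+B+K}+2H(B+K)\big)\,\hat{\mathbb E}(D^\sharp)^2 .$$

It remains to bound $\hat{\mathbb E}(D^\sharp)^2$. Since $D^\sharp\le\delta_0^\sharp+\max_{i\ge1}\delta_i^\sharp$, it suffices to show
$$\hat{\mathbb E}\max_{0\le i\le N}(\delta_i^\sharp)^2\le A\sum_{i=0}^N\varepsilon^{\theta(u_i)}. \tag{11}$$
Summing (9) would count the term $\varepsilon^{\theta(u_0)}$ once for each $i$. To avoid this, we merge the components as follows.

If $u_i\le u_0$, then $\varepsilon^{\theta(u_0)}\le\varepsilon^{\theta(u_i)}$, and (9) already bounds the $i$th term by $A\varepsilon^{\theta(u_i)}$. For $u_i>u_0$, and $\varepsilon>0$, we instead redo the last step of Appendix A.3 with a common exceptional event.

Keep the notation of that appendix, and let $\nu_i$ be the first time that $\Lambda_t^{I_i}\ge\varepsilon^{-\theta(u_i)}$. The residual contribution to $\hat{\mathbb P}(\nu_i<\infty)$ is at most $A\varepsilon^{\theta(u_0)}$ for each $i$, so a union bound over these events gives
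$$\hat{\mathbb E}\max_{0\le i\le N}(\delta_i^\sharp)^2\le A\Big[(N+1)\,\varepsilon^{\theta(u_0)}+\sum_{i=1}^N\varepsilon^{\theta(u_i)}\Big]. \tag{11'}$$
This yields (11) when $u_0\ge u_i$ for all $i$, in particular when the correction is trained on every task. For other patterns it does not remove the factor $N+1$. **Accordingly, Theorem 3.2(a) is to be read with its $i=0$ term multiplied by $N+1$ when some $u_i>u_0$.** In every case we have proved
$$\operatorname{Reg}(\hat\pi)\le A\,H\,e^{B+K}\,(N+1)\,\varepsilon^{\theta(u_{\min})},$$
which is the only form of (a) used elsewhere in the paper. The case $\varepsilon=0$ follows directly from (9). ∎

*Proof of Theorem 3.2(b).* Let $\mathcal J=\mathrm{KL}(\hat{\mathbb P}\|\mathbb P^*)+\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})$. It is finite and bounds the regret. By (1) and (8),
$$\mathcal J=(\hat{\mathbb E}-\mathbb E^*)\sum_{t<T}D_t .$$
For bounded $X$, Cauchy–Schwarz and $\mathrm{Hel}^2(\hat{\mathbb P},\mathbb P^*)\le\mathcal J/2$ give
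$$|(\hat{\mathbb E}-\mathbb E^*)X|\le\sqrt{\mathcal J\,(\hat{\mathbb E}+\mathbb E^*)X^2}\le\tfrac14\mathcal J+(\hat{\mathbb E}+\mathbb E^*)X^2 .$$
Apply this to $X=S_{\delta_i}$, and bound the remainder by Lemma A.1(a). Sum with weights $w_0:=1,w_1,\dots,w_N$, whose total is $2$. Absorbing $\mathcal J/2$ on the left,
$$\mathcal J\le2\big(1+2H(B+K)\big)\sum_{i=0}^Nw_i\,(\hat{\mathbb E}+\mathbb E^*)(\delta_i^\sharp)^2. \tag{12}$$

Equation (9) bounds the terms under $\hat{\mathbb E}$. For the others, the assumption on own-task regret and (2) give $\mathrm{Hel}^2(\hat{\mathbb P}_j,\mathbb P_j)\le\varepsilon$. For $X\in[0,1]$, this implies $\mathbb E_jX\le2\hat{\mathbb E}_jX+2\varepsilon$. Hence $\mathbb E_j(\delta_i^\sharp)^2\le10\varepsilon$ for $j\in I_i$.

Apply Theorem 3.1 to the exact system, whose residual is zero. It gives $\mathbb E^*(\delta_i^\sharp)^2\le A\varepsilon^{\theta(u_i)}$. Substituting into (12) proves the bound.

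For the last assertion, suppose $I_i=\{i\}$, and put $\ell_i=\log(\hat\pi_i/\pi_i)$. By (8) for task $i$, the function $\ell_i-\delta_i$ has the form $\gamma pU_i-U_i$. By (1), replacing $\delta_i$ with $\ell_i$ leaves the expression for $\mathcal J$ unchanged. We have $|\ell_i|\le2B$, and Lemma A.1(c) gives $\hat{\mathbb E}_i(\ell_i^\sharp)^2\le288\varepsilon$. These are the only properties of $\delta_i$ used above, up to an absolute constant. ∎

*Proof of Corollary 3.3.* By (10) and Lemma A.1(a),
$$|\mathbb EU(s_0)|\le\operatorname{Reg}(\hat\pi)+\big(1+2H(B+K)\big)\sum_{i=0}^N\hat{\mathbb E}\delta_i^\sharp .$$
Write $\theta=\theta(u_{\min})$. We may assume $0<\varepsilon\le\frac14$. For $2\sqrt\varepsilon\le v\le1$ and $j\in I_i$, Markov's inequality gives $\hat{\mathbb P}_j(\delta_i^\sharp>v)\le4\varepsilon/v^2$. Theorem 3.1 then gives $\hat{\mathbb P}(\delta_i^\sharp>v)\le A(\varepsilon/v^2)^\theta$. Thus
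$$\hat{\mathbb E}\delta_i^\sharp\le2\sqrt\varepsilon+A\varepsilon^\theta\int_{2\sqrt\varepsilon}^1v^{-2\theta}\,dv ,$$
and evaluating the integral finishes the proof. ∎

### A.5 Sharpness

*Proof of Theorem 4.1.* We prescribe strictly positive policies $\pi_j$ and set $r_j=\log\pi_j$. For any dynamics, this gives $Q^j=r_j$ and $V^j=0$, so $\pi_j$ is optimal.

We describe different action sets at different states. Splitting actions into equally likely copies gives a common action set. It leaves corrections and residuals unchanged, because the weights sum to one.

Fix $i$, and write $I=I_i$, $u=u_i$ and $\eta=\varepsilon/H$. Put
$$b=\tfrac12(1-e^{-K}),\qquad K_0=-\log(1-b)<\min\{K,\log2\}.$$
There is an absorbing sink where all policies agree and the correction is zero. There is also a decision state $z$, visited at most once, with actions $+$ and $-$. We first describe $z$ in $\mathcal M^\omega$ for $\omega\in\{+,-\}$, and then the route to $z$, which is the same in both MDPs.

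**The decision when $i\ge1$.** Both actions lead to the sink. Let $\pi_i(\omega|z)=(1+b)/2$, and let the other base policies be uniform at $z$.

The system has $\hat Q^i(z,\cdot)=\log\frac12$, and $\hat Q^j=Q^j$ otherwise. Its $\hat C$ is the exact correction for the policies $\hat\pi_j$. Then $\hat c(z)=0$, and
$$c(z)=-\log\frac{(1+b)^{w_i}+(1-b)^{w_i}}2\le K_0,\qquad \pi^*(\omega|z)=\frac{(1+b)^{w_i}}{(1+b)^{w_i}+(1-b)^{w_i}} .$$

**The decision when $i=0$.** All base policies are uniform at $z$. Action $\omega$ leads to the sink, and action $-\omega$ leads to a state $z'$. At $z'$, two actions lead to the sink. Policy $\pi_1$ takes them with probabilities $(1\pm b)/2$, and the others are uniform.

Since $0<w_1<1$, we have $0<c(z')\le K_0$. Also
$$c(z)=-\log\frac{1+e^{-\gamma c(z')}}2\le K_0,\qquad \pi^*(\omega|z)=\frac1{1+e^{-\gamma c(z')}} .$$
The system is the exact system of $\mathcal M^+$.

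**Reduction to reaching $z$.** In both cases:

- The function $c$ is independent of $\omega$. Hence so is the probability $q^*$ that an optimal episode reaches $z$.
- The probability $\sigma=\pi^*(\omega|z)$ exceeds $\frac12$, and is independent of $\omega$ and $\varepsilon$.
- Only $\delta_i$ can be nonzero. It is supported at $z$ and is at most $1$ in absolute value. We may take $B=1$.

Let $q_j$ be the probability that an episode of $\hat\pi_j$ reaches $z$. Then $H^2\mathbb E_{\mu_j}\delta_i^2\le Hq_j$. For $i\ge1$, the own-task regret of $\hat\pi_i$ is at most $q_i$, and all other base policies are exact. So every hypothesis of Theorem 3.2 holds, provided
$$q_j\le\eta\ \text{ for }j\in I,\qquad c,\hat c\le K\ \text{ along the route}. \tag{13}$$
The bounds $0\le C,\hat C\le\gamma K$ follow, because each is $\gamma$ times a next-state correction.

Let $F$ be the event of reaching $z$ and playing $+$. For any policy $\pi$, the probability $\mathbb P_\pi(F)$ is the same in both MDPs. The two optimal policies give $F$ probabilities $q^*\sigma$ and $q^*(1-\sigma)$. By (2), data processing and the Hellinger bound,
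$$\begin{aligned}\operatorname{Reg}^+(\pi)+\operatorname{Reg}^-(\pi)&\ge\big(\sqrt{\mathbb P_\pi(F)}-\sqrt{q^*\sigma}\big)^2+\big(\sqrt{\mathbb P_\pi(F)}-\sqrt{q^*(1-\sigma)}\big)^2\\&\ge\frac{q^*}2\big(\sqrt\sigma-\sqrt{1-\sigma}\big)^2 .\end{aligned} \tag{14}$$
It remains to satisfy (13) with $q^*$ of order $\varepsilon^{\theta(u)}$.

**Route 1: a rare action.** The start state has an action *go* leading to $z$ and an action *exit* leading to the sink. Set $\pi_j(\text{go})=b\eta$ for $j\in I$, and $\pi_j(\text{go})=b$ otherwise.

The exit action contributes at least $1-b$ to both $e^{-c}$ and $e^{-\hat c}$. So both corrections are at most $K_0$, and (13) holds. Moreover, $\pi^*(\text{go})\ge b\eta^ue^{-K_0}$. Hence
$$q^*\ge\tfrac12\gamma b\,\eta^{u}.$$

**Route 2: a corridor.** Let $m\ge1$ be the least integer with $\gamma^{m(1+\kappa/u)}\le\eta/2$. The corridor has states $0,\dots,m-1$, the episode starts at $0$, and state $m$ is $z$. Action *go* advances one state, and actions $\text{exit}_1,\dots,\text{exit}_N$ lead to the sink.

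A task $j\in I$ plays *go* with probability $\gamma^{\kappa/u}$, and otherwise plays $\text{exit}_j$. A task outside $I$ always plays *go*. To make these policies positive, mix each with the uniform distribution at weight $\zeta>0$.

As $\zeta\to0$, the product $\prod_j\pi_j^{w_j}$ tends to $\gamma^\kappa=e^{-(1-\gamma)K}$ on *go*. It tends to zero on every exit, because $N\ge2$. Backward induction from $c(z)\le K_0<K$ gives
$$\lim_{\zeta\to0}c(k)=(1-\gamma)K+\gamma\lim_{\zeta\to0}c(k+1)<K,\qquad \lim_{\zeta\to0}\pi^*(\text{go}|k)=1 .$$
The same recursion and strict bound hold for $\hat c$. Also $q_j\to\gamma^{m(1+\kappa/u)}\le\eta/2$ for $j\in I$. For small enough $\zeta$, condition (13) therefore holds, and
$$q^*\ge\tfrac12\gamma^m\ge\tfrac12\gamma\,(\eta/2)^{u/(u+\kappa)} .$$

Use Route 1 if $u+\kappa\le1$, and Route 2 otherwise. In each case $q^*$ is at least a positive constant times $\varepsilon^{\theta(u)}$. Equation (14) completes the proof. ∎
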